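# Truncation-Free Signature Kernels of Generic Time Series Have Exponential Differential Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Power series solvers for the signature kernel pass a truncated Taylor expansion across each edge of a grid of tiles. On the first tile no truncation is needed, because the kernel is a Bessel function there. We determine how far this exactness extends. For any two time series, the boundary function leaving tile $(k,l)$ solves a linear differential equation with polynomial coefficients of order at most
$$4\binom{k+l-2}{k-1}-2.$$
Under an explicit general position condition, satisfied by almost all data in every dimension $d\ge2$, it solves no algebraic differential equation of lower order, linear or nonlinear.

For series of length $\ell$ in dimension $d\ge2$, we deduce matching upper and lower bounds on exact computation. (a) The cheapest exact formula for the kernel, built from algebraic operations and special functions defined by rational differential systems, has total order $\Theta(4^\ell/\sqrt\ell)$. (b) For almost every input, $\Theta(4^\ell/\sqrt\ell)$ stored real numbers are necessary and sufficient to recover all Taylor coefficients on the last edge by algebraic operations.

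## 1 Introduction

Many learning methods for sequential data access their inputs only through a kernel. The signature kernel [2] compares two time series by pairing all iterated integrals of their piecewise linear interpolants. It solves a Goursat PDE [3] whose coefficient is constant on each tile of a grid determined by the data.

Tamayo-Rios, Schell and Alaifari [1] exploit this structure in their solver `PowerSig`. They start from the Bessel function that solves the problem on the first tile and derive an exact recursion for the Taylor coefficients on all other tiles. Keeping $P$ coefficients per edge gives an algorithm with memory $O(\ell P)$ and time quadratic in $\ell$. Apart from rounding, this truncation is its only source of error.

It is natural to try to remove the truncation. On the first tile, a second-order differential equation encodes the entire coefficient sequence. For scalar time series the same is true on every tile. If descriptions of moderate size existed in general, a solver could propagate them and return the exact kernel after polynomially many special-function calls.

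We show that finite descriptions always exist, but that their minimal size is exponential already for generic series in the plane. Our contributions are as follows.

1. **A Finite Equation on Every Tile.** If no tile coefficient vanishes, the boundary function leaving tile $(k,l)$ is given by a matrix Bessel equation of size $N_{k,l}=2\binom{k+l-2}{k-1}-1$ (Proposition 2.5).
2. **The Exact Lower Bound.** In general position, this function and its first $2N_{k,l}-1$ derivatives are algebraically independent (Theorem 2.7). The order cannot be reduced even by one.
3. **The Cost of Exactness.** For $d\ge2$, exact formulas and exact storage of generic boundary data both cost $\Theta(4^\ell/\sqrt\ell)$ in the algebraic models of Section 3.
4. **Limits of the Bessel Solution.** In general position, closed forms in Bessel functions of algebraic arguments exist only on the first row and column (Corollary 3.1). We also find the exact decay rate of the Taylor coefficients (Proposition 3.5).

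Section 2 determines the differential order, and Section 3 draws the computational consequences. All proofs are in Appendix A. Appendix B records the scope of the results.

### 1.1 Related Work

The closest works are [1] and the concurrent paper of Cass, Piatti and Pei [4]. Both give exact recursions on infinite coefficient sequences, together with upper bounds on the truncation error. The latter starts from Riemann's integral formula on a tile. The dynamic programs of [2], the finite differences of [3] and the log-PDE method of [5] also approximate the untruncated kernel. Cass, Lyons and Xu [6] obtain finite matrix product formulas for a different quantity, a weighted kernel between a piecewise linear path and Wiener measure. We know of no earlier finite differential equation for the boundary data on a general tile, and of no lower bound on its order.

Our tools are classical. Splitting a Laurent series into two halves is the Wiener–Hopf device, and the picture of a new wave created at each corner comes from diffraction theory [7]. Algebraic independence of rescaled Bessel functions goes back to Siegel [8], and its proof by differential Galois theory to Kolchin [9]. We use the Goursat–Kolchin–Ribet argument [10, §1.8]. Our special functions are a rational version of Noetherian chains [11], and the subadditivity of differential order under composition is standard [12]. The main new step is to prove that every interior corner creates one Bessel factor and that none of the exponentially many factors ever cancels.

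## 2 Exact Boundary Data via Laurent Symbols

We encode the data on each tile in one function of a complex variable and track the exponentials from which that function is built.

### 2.1 The Signature Kernel and Its Edge Functions

Let $x,y$ be time series in $\mathbb R^d$ of length $\ell=m+1$, with increments $\Delta_kx$ and $\Delta_ly$. Put $\rho_{k,l}=\langle\Delta_kx,\Delta_ly\rangle$ for $1\le k,l\le m$. Each tile has its own coordinates $(s,t)\in[0,1]^2$. The index $k$ increases to the right and $l$ increases upward. Tiles with $k=1$ or $l=1$ are *border tiles*.

**Definition 2.1 (Kernel and Edge Functions).** Let $\kappa_{k,l}$ be the unique solution of
$$\partial_s\partial_t\kappa_{k,l}=\rho_{k,l}\kappa_{k,l},\qquad \kappa_{k,l}(s,0)=\kappa_{k,l-1}(s,1),\qquad \kappa_{k,l}(0,t)=\kappa_{k-1,l}(1,t),$$
where $\kappa_{0,l}=\kappa_{k,0}=1$. The *signature kernel* is $K(x,y)=\kappa_{m,m}(1,1)$. The *edge function* of tile $(k,l)$ is
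$$f_{k,l}(s)=\kappa_{k,l}(s,1)=\sum_{r\ge0}a^{k,l}_rs^r.$$

Up to scaling, the $a_r^{k,l}$ are the coefficients passed upward in [1, Proposition 2.8]. Right edges are covered by exchanging $x$ and $y$.

The Neumann series of the Goursat problem shows that $K$ is an entire function of $\rho$. Rescaling $s$ shows that
$$f_{k,l}(s)\text{ is the kernel for the increments }(\Delta_1x,\dots,\Delta_{k-1}x,\,s\Delta_kx)\text{ and }(\Delta_1y,\dots,\Delta_ly).\tag{1}$$
In particular, $f_{k,l}$ is entire in $(s,\rho)$.

### 2.2 Foci and General Position

For any $(p,q)$, the wave $I_0\big(2\sqrt{\rho_{k,l}(s+p)(t+q)}\big)$ solves the PDE on tile $(k,l)$. We call $(p,q)$ its *focus*. Continuing such a wave across an edge changes its focus by the rules below.

**Definition 2.2 (General Position).** Suppose all $\rho_{k,l}\ne0$. Let $E_{1,1}$ be the list with the single entry $(0,0)$. Every other list $E_{k,l}$ consists of:

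- the *up moves* $\big(p,\ (q+1)\rho_{k,l-1}/\rho_{k,l}\big)$ of all $(p,q)\in E_{k,l-1}$, if $l\ge2$;
- the *right moves* $\big((p+1)\rho_{k-1,l}/\rho_{k,l},\ q\big)$ of all $(p,q)\in E_{k-1,l}$, if $k\ge2$;
- one new focus $(0,0)$, if $k,l\ge2$.

The pair $(x,y)$ is in *general position* if all $\rho_{k,l}\neq0$, no focus has a coordinate equal to $-1$, and no list has a repeated entry.

The length of $E_{k,l}$ is $1$ on border tiles. Elsewhere it satisfies $N_{k,l}=N_{k,l-1}+N_{k-1,l}+1$. Hence
$$N_{k,l}=2\binom{k+l-2}{k-1}-1.$$

**Lemma 2.3.** *Let $d\ge2$. General position holds for all pairs $(x,y)$ outside a proper algebraic set, and for $(x,x)$ for all $x$ outside a proper algebraic set. For every length, it holds for $(x,x)$ for some planar series $x$ with integer entries.*

General position therefore holds almost surely for the Brownian and fractional Brownian self-kernels benchmarked in [1].

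### 2.3 A Matrix Bessel Equation on Every Tile

Let $\mathcal O$ be the space of holomorphic functions of $\zeta\in\mathbb C\setminus\{0\}$. Write $[g]_j$ for the coefficient of $\zeta^j$ in $g$. The projections $\Pi_{\le0}$ and $\Pi_{\ge0}$ keep the indicated powers. For a function $g$ attached to tile $(k,l)$, set
$$g^\uparrow(\zeta)=g(\zeta)e^{\rho_{k,l}/\zeta},\qquad g^\to(\zeta)=g(\lambda\zeta)e^{\lambda\zeta},\qquad\lambda=\rho_{k,l}/\rho_{k+1,l}.$$
The second operation is used only when $k<m$.

**Lemma 2.4.** *Suppose all $\rho_{k,l}\ne0$. On a border tile with focus $(p,q)$, put $\Phi_{k,l}=e^{p\zeta+\rho_{k,l}q/\zeta}$. For $k,l\ge2$, put*
$$\Phi_{k,l}=\Pi_{\le0}\Phi_{k,l-1}^\uparrow+\Pi_{\ge0}\Phi_{k-1,l}^\to-\kappa_{k,l}(0,0).\tag{2}$$
*Then $\Phi_{k,l}\in\mathcal O$ and $\kappa_{k,l}(s,t)=[\Phi_{k,l}\,e^{s\zeta+\rho_{k,l}t/\zeta}]_0$. In particular, $a_r^{k,l}=[\Phi^\uparrow_{k,l}]_{-r}/r!$.*

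After normalization, the Laurent coefficients of the *symbol* $\Phi_{k,l}$ are the diagonals of the Toeplitz factor in [1, Proposition 2.8]. The projections in (2) almost commute with multiplication by $\zeta^{\pm1}$, which leads to a finite system.

**Proposition 2.5.** *Let $N=N_{k,l}$. If all entries of $\rho$ are nonzero, there are constant upper triangular $N\times N$ matrices $A,B,C$, a row vector $c$ and an entire function $w:\mathbb C\to\mathbb C^N$ such that*
$$(A+sI)w''+Bw'-Cw=0,\qquad f_{k,l}=c\,w'.\tag{3}$$
*For arbitrary data, $f_{k,l}$ solves a nonzero linear differential equation with polynomial coefficients of order at most $2N$.*

### 2.4 The Exact Differential Order

For $V\ne0$, let $\mathcal B(U,V)$ be the $\mathbb C(s)$-span of $I_0\big(2\sqrt{V(s+U)}\big)$ and its derivatives. This function solves
$$(s+U)z''+z'-Vz=0.\tag{4}$$
The space $\mathcal B(U,V)$ is a simple differential module of dimension two (see Appendix A.4).

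**Proposition 2.6.** *Assume general position. The $\mathbb C(s)$-span of $f_{k,l}$ and its derivatives has exactly the composition factors*
$$\mathcal B\big(p,\ \rho_{k,l}(q+1)\big),\qquad(p,q)\in E_{k,l},$$
*each occurring once. If $k,l\ge2$, this module is not semisimple.*

This excludes linear equations of order below $2N_{k,l}$. The main theorem excludes nonlinear ones too.

**Theorem 2.7.** *Assume general position, and let $f=f_{k,l}$. Then $f,f',\dots,f^{(2N_{k,l}-1)}$ are algebraically independent over $\mathbb C(s)$. Consequently, the least order $n$ of a nontrivial polynomial relation $P(s,f,\dots,f^{(n)})=0$ is*
$$4\binom{k+l-2}{k-1}-2,$$
*and a linear equation attains this order.*

**Example 2.8 (Three Points in the Plane).** Let $x=y$ have increments $(1,1)$ and $(1,2)$. Then
$$\rho=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad E_{2,2}=\big((\tfrac23,\tfrac35),(\tfrac35,\tfrac23),(0,0)\big).$$
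The data are in general position. The function $f_{2,2}$ has order six, with factors $\mathcal B(\frac23,8)$, $\mathcal B(\frac35,\frac{25}3)$ and $\mathcal B(0,5)$.

For $d=1$, the two inherited foci coincide. In that case $K=I_0\big(2\sqrt{(x_\ell-x_1)(y_\ell-y_1)}\big)$, and every edge function has order at most two. $\diamond$

## 3 The Cost of Exact Computation

In general position, the last edge function has the following orders. The final column is the length used in the roughness experiment of [1].

| Length $\ell$ | 2 | 3 | 4 | 5 | 9 | 17 | 51 |
|---|---|---|---|---|---|---|---|
| Order | 2 | 6 | 22 | 78 | 13,726 | 620,470,078 | $\approx10^{29}$ |

**Closed Forms.** By Lemma 2.4, the edge function of a border tile is a single Bessel function. Elsewhere, no finite number of them suffices.

**Corollary 3.1.** *Assume general position and $k,l\ge2$. Then $f_{k,l}$ is not algebraic over any field generated over $\mathbb C(s)$ by finitely many exponentials and Bessel functions of constant order whose arguments are algebraic functions of $s$.*

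**Special-Function Calls.** We next allow a much larger library of functions, with arbitrary nesting and reuse of intermediate results.

**Definition 3.2 (Formula).** A *formula* on a nonempty connected open set of inputs $(x,y)$ is a finite sequence of complex-valued analytic functions on that set. It starts with constants and input coordinates, and continues by steps of two kinds.

- An *algebraic step* appends a root of a polynomial whose coefficients are polynomials in earlier terms. Its leading coefficient must not vanish identically.
- A *call of order $n$* appends $g_1(u),\dots,g_n(u)$, where $u$ is a tuple of earlier terms and $g$ is a holomorphic solution of a system $\partial g_j/\partial u_i=H_{ij}(u,g)$. The $H_{ij}$ are rational, and their denominators must not vanish identically after substitution.

The *cost* is the sum of the orders of the calls.

Arithmetic and roots are free. Exponentials and logarithms cost one. Bessel and Gauss hypergeometric functions with constant parameters cost two.

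**Theorem 3.3.** *Let $d\ge2$ and $m=\ell-1$. Every formula that has $K(x,y)$ among its terms costs at least $4\binom{2m-2}{m-1}-2$. On every connected open set of inputs in general position, there is such a formula of cost less than $8\binom{2m}{m}$.*

Both bounds are $\Theta(4^\ell/\sqrt\ell)$.

**Memory.** Now allow a solver to store any real numbers, however they are obtained, and to consult the input freely. We require only that every Taylor coefficient be algebraic over the field generated by the input and the stored numbers. Write $\mathbb Q(x,y)$ for the field generated by the input coordinates.

**Theorem 3.4.** *Let $d\ge2$ and $k\ge2$. For Lebesgue-almost every $(x,y)$:*

1. *The numbers $a_r^{k,l}$ with $0\le r<2N_{k-1,l}$ are algebraically independent over $\mathbb Q(x,y)$.*
2. *All the $a_r^{k,l}$ lie in a field generated over $\mathbb Q(x,y)$ by fewer than $8\binom{k+l}{k}$ real numbers.*

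Thus the first $P$ exact coefficients need $P$ stored numbers for every $P\le2N_{k-1,l}$. In this range, the plain coefficient list used by `PowerSig` cannot be compressed algebraically. The full sequence on the last edge needs $\Theta(4^\ell/\sqrt\ell)$ numbers.

**Coefficient Decay.** The symbols also show how quickly the discarded coefficients decrease.

**Proposition 3.5.** *Assume general position and $k\ge2$. Then*
$$\limsup_{r\to\infty}\big((r!)^2|a_r^{k,l}|\big)^{1/r}=\max_{1\le j\le l}|\rho_{k,j}+\dots+\rho_{k,l}|.$$

The $(r!)^{-2}$ decay seen on the first tile in [1] therefore cannot be improved on these tiles. Its geometric factor depends on the whole column below the edge, and can be close to $l$ times the local value $|\rho_{k,l}|$.

## 4 Conclusion

The boundary data of the signature kernel always satisfy a finite differential equation. In general position, every interior corner adds one Bessel factor, and every factor is passed both upward and to the right without cancellation. The minimal order therefore follows Pascal's rule up to an additive constant. In the models of Section 3 and for $d\ge2$, removing the truncation from a tilewise solver raises its cost from polynomial to exponential.

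Two questions remain open here: the exact constant in Theorem 3.3, and whether Theorem 3.4 has an analogue for rational inputs.

## A Mathematical Proofs

Throughout, $\theta=\zeta\,\partial/\partial\zeta$.

### A.1 Proof of Lemma 2.3

Take $x=y$ with increments $(1,\xi_k)$, where the $\xi_k$ are distinct positive integers to be chosen in turn. Then $\rho_{k,l}=1+\xi_k\xi_l>0$, so all foci have nonnegative coordinates. Both moves are injective, and neither produces $(0,0)$. It remains to keep the up moves apart from the right moves on each tile. By symmetry, it suffices to treat $2\le l\le k$.

Fix $\xi_1,\dots,\xi_{k-1}$. View the first coordinate $p$ of a focus in $E_{k,l}$ as a function of $\xi=\xi_k$.

- If the focus arrived by an up move, it was created in column $k$ or entered that column in a row $j<l$. So $p=0$ or $p=b/(1+\xi_j\xi)$, with $b$ independent of $\xi$.
- If it arrived by a right move and $l<k$, then $p=b/(1+\xi_l\xi)$, with $b>0$ independent of $\xi$.
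- If it arrived by a right move and $l=k$, let $(i,k)$ be its first tile in row $k$. Here $i<k$, and its first coordinate $p_0\ge0$ on that tile is independent of $\xi$. Iterating right moves gives $\rho_{k,k}p=p_0\rho_{i,k}+\sum_{j=i}^{k-1}\rho_{j,k}$. Thus $p=(b+b'\xi)/(1+\xi^2)$ with constants $b,b'>0$.

Each function of the second or third kind has a pole that no function of the first kind has. Only finitely many values of $\xi$ can therefore cause a coincidence. Choose $\xi_k$ outside this finite set.

General position is the nonvanishing of finitely many rational functions of the data: the $\rho_{k,l}$, the $p+1$ and $q+1$, and $(p-p')^2+(q-q')^2$ for pairs of entries in one list. All of them are nonzero at our example. The example has $x=y$ and embeds in every $\mathbb R^d$ with $d\ge2$, so both genericity claims follow. ∎

### A.2 Proof of Lemma 2.4

All operations used preserve $\mathcal O$. For any $\Phi\in\mathcal O$, the function $\kappa=[\Phi e^{s\zeta+\rho_{k,l}t/\zeta}]_0$ is a contour integral. Differentiating under the integral gives $\partial_s\partial_t\kappa=\rho_{k,l}\kappa$. Its values on the four edges are
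$$\kappa(s,0)=\sum_{r\ge0}[\Phi]_{-r}\frac{s^r}{r!},\qquad \kappa(0,t)=\sum_{r\ge0}[\Phi]_r\frac{(\rho_{k,l}t)^r}{r!},$$
$$\kappa(s,1)=\sum_{r\ge0}[\Phi^\uparrow]_{-r}\frac{s^r}{r!},\qquad \kappa(1,t)=\sum_{r\ge0}[\Phi^\to]_r\frac{(\rho_{k+1,l}t)^r}{r!}.$$

On the border, $\Phi_{1,1}=1$, $\Phi_{1,l}=\Phi_{1,l-1}^\uparrow$ and $\Phi_{k,1}=\Phi_{k-1,1}^\to$. These symbols give the value $1$ on the outer edges and match across shared edges.

For $k,l\ge2$, induction shows that both projected terms in (2) have constant coefficient $\kappa_{k,l}(0,0)$. So (2) reproduces the required bottom and left data. Uniqueness for the Goursat problem completes the induction. ∎

### A.3 Proof of Proposition 2.5

Assume first that all entries of $\rho$ are nonzero. We define column vectors $\varphi_{k,l}$, indexed by $E_{k,l}$, and row vectors $c_{k,l}$. On border tiles, let $\varphi_{k,l}=\Phi_{k,l}$ and $c_{k,l}=1$. Otherwise, let
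$$\varphi_{k,l}=\begin{pmatrix}\Pi_{\le0}\varphi^\uparrow_{k,l-1}\\ \Pi_{\ge0}\varphi^\to_{k-1,l}\\1\end{pmatrix},\qquad c_{k,l}=\big(c_{k,l-1},\ c_{k-1,l},\ -c_{k,l-1}[\varphi^\uparrow_{k,l-1}]_0\big).$$
By (2), $\Phi_{k,l}=c_{k,l}\varphi_{k,l}$.

Call a matrix $T=\zeta T_1+T_0+\zeta^{-1}T_{-1}$ *three-term* if the $T_i$ do not depend on $\zeta$. Comparing Laurent coefficients gives
$$\begin{aligned}\Pi_{\le0}(T\psi)&=T\,\Pi_{\le0}\psi-\zeta T_1[\psi]_0+T_{-1}[\psi]_1,\\ \Pi_{\ge0}(T\psi)&=T\,\Pi_{\ge0}\psi+T_1[\psi]_{-1}-\zeta^{-1}T_{-1}[\psi]_0.\end{aligned}\tag{5}$$

We claim that $\theta\varphi_{k,l}=T\varphi_{k,l}$ for an upper triangular three-term matrix with diagonal entries $p\zeta-\rho_{k,l}q/\zeta$, where $(p,q)$ runs through $E_{k,l}$. This is clear on border tiles.

The operation $\uparrow$ replaces $T$ by $T-\rho_{k,l}\zeta^{-1}I$. The operation $\to$ replaces it by $T(\lambda\zeta)+\lambda\zeta I$. On the diagonal, these are the two moves of Definition 2.2. The projections commute with $\theta$. The correction terms in (5) multiply the final component $1$, so they can be placed in the last column. The last row is zero. This proves the claim by induction.

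For $\psi=\varphi_{k,l}^\uparrow$, we may now write
$$\theta\psi=(\zeta A+B-\zeta^{-1}C)\psi.\tag{6}$$
The diagonal entries of $A$ and $C$ are $p$ and $\rho_{k,l}(q+1)$, respectively.

Put $w(s)=[\psi e^{s\zeta}]_1$. Then $w'=[\psi e^{s\zeta}]_0$ and $w''=[\psi e^{s\zeta}]_{-1}$, so $f_{k,l}=c_{k,l}w'$. The constant coefficient of $\theta(\psi e^{s\zeta})$ is zero. By (6), this is the differential equation in (3).

Let $D=\det(A+sI)$. By (3) and induction, $D^jf_{k,l}^{(j)}$ is a combination of the $2N$ entries of $(w,w')$ with polynomial coefficients of degree at most $jN$. Cramer's rule gives a nonzero linear relation among $f_{k,l},\dots,f_{k,l}^{(2N)}$ whose polynomial coefficients have degrees bounded in terms of $N$ alone.

For arbitrary $\rho$, approximate it by matrices with nonzero entries. Normalize the coefficient vectors of the resulting relations to unit length and pass to a convergent subsequence. Since $f_{k,l}$ is entire in $(s,\rho)$, the limit is a nonzero relation for $\rho$. ∎

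The upper bounds of Section 3 need one refinement. Fix $(k,l)$, and call the entries of the following vectors the *stored values*:
$$[\varphi_{i,j}^\uparrow]_0,\ [\varphi_{i,j}^\uparrow]_1\quad(i\le k,\ j\le l),\qquad [\varphi_{i,j}^\to]_0,\ [\varphi_{i,j}^\to]_{-1}\quad(i<k,\ j\le l).$$
They are holomorphic functions of the nonzero complex variables $\rho_{i,j}$, and are real for real data. Their number is at most
$$4\sum_{i\le k,\,j\le l}N_{i,j}<8\sum_{i\le k,\,j\le l}\binom{i+j-2}{i-1}<8\binom{k+l}{k}.$$
Let $S$ be the ring of functions of $\rho$ generated over $\mathbb Q$ by the stored values, the $\rho_{i,j}^{\pm1}$, and the reciprocals of $p+1$ and $q+1$ for all foci.

**Lemma A.1.** *The ring $S$ contains every $a_r^{k,l}$ and every first partial derivative of a stored value with respect to an entry of $\rho$.*

*Proof.* The induction above shows that the rows $c_{i,j}$ and the three-term matrices for $\theta$ have coefficients in $S$.

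It also applies with a derivative $\delta=\partial/\partial\rho_{i,j}$ in place of $\theta$. Indeed, $\delta$ commutes with the projections, and the exponential factors contribute scalar three-term matrices. The only new term comes from dilation:
$$\delta\big(\varphi(\lambda\zeta)\big)=(\delta\varphi)(\lambda\zeta)+\frac{\delta\lambda}{\lambda}(\theta\varphi)(\lambda\zeta).$$
Hence each vector $\psi=\varphi^\uparrow$ or $\varphi^\to$ listed above satisfies $\delta\psi=T_\delta\psi$, with $T_\delta$ three-term over $S$. It now suffices to show that all Laurent coefficients of these vectors have entries in $S$.

For $\psi=\varphi^\uparrow$, equation (6) gives
$$n[\psi]_n=A[\psi]_{n-1}+B[\psi]_n-C[\psi]_{n+1}.$$
The matrix $C$ is triangular and its diagonal entries are units of $S$. This gives all coefficients with $n\ge2$.

For the negative coefficients, solve for the entries of $[\psi]_{n-1}$ from last to first. If the focus indexing an entry has ever made a right move, its diagonal entry $p$ is a unit of $S$, and we divide by it. Otherwise, that entry of $\psi$ arose from $1$ using only $\uparrow$ and $\Pi_{\le0}$. It then equals $e^{V/\zeta}$ with $V\in S$, so its coefficients already lie in $S$.

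For $\psi=\varphi^\to$, the roles of $A$ and $C$ are exchanged. The entries whose focus has never made an up move equal $e^{U\zeta}$ with $U\in S$. ∎

### A.4 Proof of Proposition 2.6

Let $R=\mathbb C[\zeta,\zeta^{-1}]$, and let $\mathcal D=R[\theta]$ act on $\mathcal O$. Let $\mathcal O_0$ and $\mathcal O_\infty$ consist of the functions meromorphic at $0$ and at $\infty$, respectively. Both are rings and $\mathcal D$-submodules, and their intersection is $R$.

The module $L(U,V)=R\,e^{U\zeta+V/\zeta}$ is simple. Indeed, $\theta-U\zeta+V/\zeta$ acts as $\theta$ on the factor in $R$, so polynomials in this operator isolate single monomials.

An embedding of $L(U,V)$ into $\mathcal O$ sends $e^{U\zeta+V/\zeta}$ to a solution of the same first-order equation, hence to a multiple of itself. So these modules are pairwise non-isomorphic. We also obtain the following principle.

> **(∗)** Let $M\subset\mathcal O$ have finite length, with all composition factors of the form $L(U,V)$. If all factors have $V\ne0$, then $M\cap\mathcal O_0=0$. If all have $U\ne0$, then $M\cap\mathcal O_\infty=0$.

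A nonzero intersection would contain a simple submodule. It would therefore contain an exponential with an essential singularity at the point in question, which is impossible.

Say that a module has *spectrum* $\Sigma$ if its composition factors are the $L(U,V)$ with $(U,V)\in\Sigma$, each occurring once.

**Lemma A.2.** *In general position, $\mathcal D\Phi_{k,l}$ has spectrum $\{(p,\rho_{k,l}q):(p,q)\in E_{k,l}\}$. For $k,l\ge2$, it is not semisimple.*

*Proof.* The border case is immediate. Let $k,l\ge2$ and argue by induction on $k+l$. Write
$$\Phi=\Phi_{k,l},\qquad\Psi_1=\Phi^\uparrow_{k,l-1},\qquad\Psi_2=\Phi^\to_{k-1,l},\qquad M_i=\mathcal D\Psi_i.$$

The operations $\uparrow$ and $\to$ are bijections of $\mathcal O$, and conjugation by either preserves $\mathcal D$. They therefore preserve composition series. On a tile with coefficient $\rho$, they send $L(U,V)$ to $L(U,V+\rho)$ and $L(\lambda(U+1),V/\lambda)$, respectively.

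So the spectra $\Sigma_1,\Sigma_2$ of $M_1,M_2$ correspond to the up moves and the right moves in $E_{k,l}$. By general position they are disjoint, $V\ne0$ on $\Sigma_1$, and $U\ne0$ on $\Sigma_2$.

*No inherited factor is lost.* By (2), $\Phi-\Psi_1\in\mathcal O_0$ and $\Phi-\Psi_2\in\mathcal O_\infty$. For $D\in\mathcal D$, principle (∗) gives
$$D\Psi_1=0\iff D\Phi\in\mathcal O_0,\qquad D\Psi_2=0\iff D\Phi\in\mathcal O_\infty.$$
Thus
$$\pi:\mathcal D\Phi\to M_1\oplus M_2,\qquad D\Phi\mapsto(D\Psi_1,D\Psi_2),$$
is well defined. Its kernel is $\mathcal D\Phi\cap R$, which is either $0$ or $R=L(0,0)$.

The image of $\pi$ maps onto both summands, so it has every factor from $\Sigma_1\cup\Sigma_2$. These sets are disjoint, and comparing lengths shows that $\pi$ is onto.

*One new factor appears.* We claim that $\pi$ maps no submodule $M'$ isomorphically onto $M_1\oplus0$. Suppose it does, and take $g\in M'$ with $\pi(g)=(\Psi_1,0)$. Then $g-\Psi_1\in\mathcal O_0$ and $g\in\mathcal O_\infty$.

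All factors of $M'+M_1$ have $V\ne0$, so (∗) gives $g=\Psi_1$. Hence
$$\Phi_{k,l-1}=\Psi_1e^{-\rho_{k,l-1}/\zeta}\in\mathcal O_\infty.$$
But $\Phi_{k,l-1}-\Phi^\to_{k-1,l-1}\in\mathcal O_\infty$. This follows from (2) when $l>2$, and the difference is zero when $l=2$. Therefore $\Phi^\to_{k-1,l-1}\in\mathcal O_\infty$. This contradicts (∗), since that function generates a nonzero module whose factors all have $U\ne0$.

The claim shows that $\pi$ is not an isomorphism, so its kernel is $L(0,0)$. It also shows that $\pi$ does not split. ∎

We now transfer this structure to $f=f_{k,l}$. Put $\Psi=\Phi^\uparrow_{k,l}$ and $M=\mathcal D\Psi$. The spectrum of $M$ consists of the pairs $(U,V)=(p,\rho_{k,l}(q+1))$, all with $V\ne0$. Let $\mathcal A=\mathbb C[\zeta][\partial_\zeta]\subset\mathcal D$.

*For $V\ne0$, the module $L(U,V)$ is simple over $\mathcal A$.* Write $\mathsf e=e^{U\zeta+V/\zeta}$. For $h\in R$, the operator $\zeta^2\partial_\zeta-U\zeta^2+V-j\zeta$ sends $h\mathsf e$ to $\zeta(\theta h-jh)\mathsf e$. Applying such operators removes monomials one at a time, so every nonzero submodule contains some $\zeta^j\mathsf e$. Multiplication by $\zeta$ gives all higher powers. The identity
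$$(\partial_\zeta-U)(\zeta^{i+1}\mathsf e)=\big((i+1)\zeta^i-V\zeta^{i-1}\big)\mathsf e$$
then gives all lower powers.

By the Jordan–Hölder theorem, every $\mathcal A$-submodule of $M$ has factors among the $L(U,V)$. Multiplication by $\zeta$ is bijective on each factor, hence on the submodule. Thus the $\mathcal A$-submodules and $\mathcal D$-submodules of $M$ coincide. In particular, $M=\mathcal A(\Psi/\zeta)$.

Define $\mathcal Fg(s)=[ge^{s\zeta}]_{-1}$. Then
$$\mathcal F(\zeta g)=(\mathcal Fg)',\qquad\mathcal F(\partial_\zeta g)=-s\,\mathcal Fg,\qquad\mathcal F(\Psi/\zeta)=f.$$
The kernel of $\mathcal F$ lies in $\mathcal O_0$. By (∗), $\mathcal F$ identifies $M$ with $W=\mathbb C[s][\partial_s]f$, preserving submodules. Likewise, it identifies $L(U,V)$ with the module generated by
$$\mathcal F(\mathsf e/\zeta)=I_0\big(2\sqrt{V(s+U)}\big).$$
These are the composition factors of $W$. They consist of entire functions, so they have no $\mathbb C[s]$-torsion. Localization is exact, and therefore $\mathbb C(s)W$ has a filtration with quotients $\mathcal B(U,V)$.

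We use Kolchin's theorem [9]: *Bessel's equation of order $\nu\notin\frac12+\mathbb Z$ has differential Galois group $\mathrm{SL}_2(\mathbb C)$ over the rational functions.* The substitution $u^2=-4V(s+U)$ turns (4) into Bessel's equation of order zero. Hence the group of (4) over $\mathbb C(s)$ contains $\mathrm{SL}_2$. It equals $\mathrm{SL}_2$ because the Wronskian is a multiple of $1/(s+U)$. So each $\mathcal B(U,V)$ is simple of dimension two.

Finally, every quotient of $W$ is torsion-free, since its factors are. Localization therefore gives an isomorphism between the submodule lattices of $W$ and $\mathbb C(s)W$, with inverse given by intersection with $W$. The lattice of $W$ is that of $M$, hence that of $\mathcal D\Phi_{k,l}$. Lemma A.2 now gives the claim about semisimplicity. ∎

### A.5 Proof of Theorem 2.7

Write $N=N_{k,l}$. By Proposition 2.6, the minimal linear equation of $f$ has order $2N$. Let $Z$ be its space of solution germs at an ordinary point, $F$ its Picard–Vessiot field, and $G\subset\mathrm{GL}(Z)$ its differential Galois group.

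We use the Galois correspondence and the following standard facts [13, Chapters 1–2]. Taking solution spaces matches subquotients of the differential module with subquotients of the $G$-module $Z$, preserving isomorphism and semisimplicity. A $G$-stable subspace of dimension $n$ is the solution space of an equation of order $n$ over $\mathbb C(s)$.

Thus $Z$ has composition factors $Z_1,\dots,Z_N$, which are the solution spaces of the equations (4). The group $G$ acts on each through all of $\mathrm{SL}_2$.

These factors are pairwise non-isomorphic. The point $-U$ is the only finite point where (4) has nontrivial monodromy, and the exponential parts $e^{\pm2\sqrt{Vs}}$ at infinity determine $V$. The pairs $(U,V)$ are distinct by general position.

*Step 1: $G$ is connected.* Continuation around one finite point acts unipotently on each $Z_i$, because at $-U$ the solutions of (4) are spanned by a holomorphic and a logarithmic solution. The resulting element of $G$ is therefore unipotent, so it lies in the identity component $G^0$. An element of $F$ fixed by $G^0$ is then an algebraic function with trivial monodromy, hence rational. The Galois correspondence gives $G=G^0$.

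*Step 2: The factors vary independently.* Let $\mathfrak h$ be the image of $\operatorname{Lie}G$ in $\bigoplus_i\mathfrak{sl}(Z_i)$. It projects onto each summand. Its solvable radical projects to zero in each summand, so $\mathfrak h$ is semisimple.

Each projection is an isomorphism on exactly one simple ideal and vanishes on the others. Suppose two projections used the same ideal. Since $\mathfrak{sl}_2$ has only one irreducible representation of dimension two, the two factors would be isomorphic over $\operatorname{Lie}G$. By Step 1 they would be isomorphic over $G$, which is impossible. Hence $\mathfrak h=\mathfrak{sl}_2^{\oplus N}$.

By Levi's theorem, $\mathfrak h$ lifts to a subalgebra $\mathfrak s\subset\operatorname{Lie}G$. By complete reducibility, $Z\cong\bigoplus_iZ_i$ as an $\mathfrak s$-module. If every component of $z\in Z$ is nonzero, then $\mathfrak sz=Z$.

*Step 3: The orbit of $f$ is dense.* The span of $Gf$ is $G$-stable. By minimality of the equation, it equals $Z$. For each $i$, the condition that $gf$ has nonzero $i$-th component thus defines a nonempty Zariski-open subset of $G$.

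Since $G$ is connected, these subsets meet. At the corresponding point of the orbit, the tangent space is all of $Z$. So $Gf$ is Zariski dense in $Z$.

Now suppose $P(s,f,\dots,f^{(2N-1)})=0$ for a nonzero polynomial $P$. The same identity holds for each $gf$, and by density for every $z\in Z$. Choose a nearby ordinary point $s_1$ with $P(s_1,\cdot)\ne0$. The $2N$ initial values of $z$ at $s_1$ are arbitrary, which is a contradiction. Proposition 2.5 supplies the matching upper bound. ∎

### A.6 Proof of Corollary 3.1

Keep $F,G,Z$ from A.5. Let $F_0$ be a finite extension of $\mathbb C(s)$ containing all the arguments.

Each of the given functions solves a linear equation over $F_0$ with reductive Galois group. Indeed, a finite extension of the base field leaves the identity component of the group unchanged. That component is $\mathrm{SL}_2$ in the cases covered by Kolchin's theorem. It is a torus for exponentials and for Bessel functions of half-integer order, and is trivial for constant arguments.

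The direct sum of these equations is semisimple. Its Picard–Vessiot field $F_1$ therefore has reductive group over $F_0$.

Suppose $f$ is algebraic over $F_1$. The group $H=\operatorname{Gal}(FF_1/F_0)$ preserves $F_1$. It restricts onto $G$, because $G$ is connected and $F_0/\mathbb C(s)$ is finite. Hence every element of $Gf$ is algebraic over $F_1$.

These elements span $Z$, so $FF_1/F_1$ is finite. Then $H$ has a reductive quotient with finite kernel. Both $H$ and its quotient $G$ are therefore reductive. This makes $Z$ semisimple, contrary to Proposition 2.6. ∎

### A.7 Proof of Theorem 3.3

By Lemma 2.3, the domain of the formula contains an input in general position at which all its leading coefficients and denominators are nonzero. Replace $\Delta_mx$ by $s\Delta_mx$. Each term becomes an analytic germ at $s=1$. By (1), the kernel becomes $f_{m,m}(s)$.

Adjoin these germs to $\mathbb C(s)$ step by step. An algebraic step preserves both the transcendence degree and closure under $d/ds$. A call of order $n$ raises the transcendence degree by at most $n$. It preserves closure under $d/ds$ by the chain rule.

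The final field contains all derivatives of $f_{m,m}$, and its transcendence degree over $\mathbb C(s)$ is at most the cost. Theorem 2.7 gives the lower bound.

For the upper bound, compute $\rho$ by arithmetic. By Lemma A.1, the stored values for $(m,m)$ solve a rational differential system in $\rho$ whose denominators are nonzero in general position. One call of order less than $8\binom{2m}{m}$ returns them. The kernel $K=c_{m,m}[\varphi_{m,m}^\uparrow]_0$ is a polynomial in these values. ∎

### A.8 Proof of Theorem 3.4

Part 2 follows from Lemmas 2.3 and A.1.

For part 1, put $n=2N_{k-1,l}$. Let $P$ be a nonzero polynomial over $\mathbb Q$ in the input coordinates and in variables $X_0,\dots,X_{n-1}$. We show that substituting $X_r=a_r^{k,l}(x,y)$ gives a nonzero analytic function of the input. Its zero set is then null. There are countably many such $P$, so this suffices.

Suppose the substituted function vanishes identically. Use starting points and increments as coordinates, and set $\Delta_kx=\Delta_{k-1}x+\varepsilon v$. Let $Q$ be the first nonzero coefficient in the expansion of the polynomial $P$ in powers of $\varepsilon$. It is a polynomial in $v$, the $X_r$, and the input coordinates other than $\Delta_kx$.

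Divide the assumed identity by the corresponding power of $\varepsilon$ and let $\varepsilon\to0$. At $\varepsilon=0$, columns $k-1$ and $k$ have equal coefficients, so $f_{k,l}(s)=f_{k-1,l}(1+s)$. Thus $Q$ vanishes identically under the substitution $X_r=f_{k-1,l}^{(r)}(1)/r!$.

Choose $v$ and an input in general position for which $Q$ is nonzero as a polynomial in $X$. Now replace $\Delta_{k-1}x$ by $s\Delta_{k-1}x$. By (1), the substitution becomes
$$X_r=s^rf_{k-1,l}^{(r)}(s)/r!.$$
We obtain a polynomial relation over $\mathbb C[s]$ among $f_{k-1,l},\dots,f_{k-1,l}^{(n-1)}$. It is nontrivial because its polynomial is nonzero at $s=1$. This contradicts Theorem 2.7. ∎

### A.9 Proof of Proposition 3.5

Put $g_1=\Phi_{k,1}$ and $g_j=\Phi_{k,j}-\Phi^\uparrow_{k,j-1}$ for $j\ge2$. By Lemma 2.4, these functions are entire in $\zeta$. They are nonzero: $g_1$ is an exponential, and the two terms defining $g_j$ generate modules of different lengths by Lemma A.2.

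With $V_j=\rho_{k,j}+\dots+\rho_{k,l}$, induction on $l$ gives
$$\Phi^\uparrow_{k,l}(\zeta)=\sum_{j=1}^lg_j(\zeta)e^{V_j/\zeta}.$$

The real numbers $V_j$ are distinct. To see this for $j<j'$, take a focus of $E_{k,j}$ with second coordinate zero and move it up to $(p,q)\in E_{k,j'-1}$. Then $V_j-V_{j'}=\rho_{k,j'-1}(q+1)\ne0$.

By Lemma 2.4, the entire function $h(u)=\sum_rr!\,a_r^{k,l}u^r$ satisfies
$$h(u)=\sum_{j=1}^lg_j(1/u)e^{V_ju}+O(1/|u|)\qquad(u\to\infty).$$
Its exponential type is at most $\max_j|V_j|$, which is positive. Equality holds because a term with maximal $|V_j|$ dominates along one of the real half-axes. The exponential type of $\sum_rb_ru^r$ is $\limsup_r(r!\,|b_r|)^{1/r}$, and the claim follows. ∎

## B Scope and Limitations

The exponential lower bounds concern exact representation. They do not bound the time needed to approximate the kernel to a given tolerance.

Definition 3.2 does not include infinite series or integration over auxiliary variables as primitive steps. With those operations, the recursions of [1, 4] are already exact.

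Theorem 2.7 applies to every input in general position, including the integer examples of Lemma 2.3. Theorem 3.4 is an almost-everywhere statement and makes no claim about any particular rational input.
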